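# Signs Are Not Enough: The Small-Noise Classification Error of Interpolating Overparametrized ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overparametrized ReLU network that interpolates noisy data does not recover the regression function. Hu, Wang, Lin and Cheng (2021) observed that it can still classify well under small additive label noise, and suggested that overfitting does little harm while the labels keep their signs. This paper determines how much harm it does. We take their neural tangent kernel, with inputs uniform on $\mathbb S^{d-1}$, $d\ge3$, and let the sample size $n$ grow. Bounded noise of size $\sigma$ changes no sign, yet it leaves a misclassification rate of $\exp(-\Theta(\sigma^{-1}\log(1/\sigma)))$. Gaussian noise leaves $\exp(-\Theta(\sigma^{-1}\sqrt{\log(1/\sigma)}))$, far more than the fraction of labels that it flips. We also find the exact order of the uniform error, which is $\sigma\log n/\sqrt{\log\log n}$ for Gaussian noise. Finally, an $\ell_2$ penalty of order $n^{-1/(d-1)}$ raises the power of $1/\sigma$ in the Gaussian exponent from $1$ to $2-2/d$.

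## 1 INTRODUCTION

Wide neural networks trained by gradient descent (GD) can fit noisy labels exactly. In the neural tangent kernel (NTK) regime the trained network is a kernel interpolant, and in fixed dimension its $L_2$ estimation error stays away from zero. A classifier, however, only needs the sign of the output. An $L_2$ error of order $\sigma$ does not tell us whether that sign is ever wrong.

Hu et al. (2021) met this issue when they tested their regression theory on MNIST. To stay within the regression model, they added noise to the binary labels instead of flipping them:
$$y_i=f^*(x_i)+\sigma\xi_i,\qquad f^*(x_i)\in\{-1,1\}.\tag{1}$$
For small $\sigma$ the unregularized fits classified well. One explanation they offer (Section 6.2) is that few labels change sign, and that overfitting labels of the correct sign is not very harmful.

We ask whether this explanation is exact. *Can an interpolating network misclassify a positive fraction of inputs when every training label has the correct sign, and how does that fraction depend on $\sigma$?* For the nearest-neighbor rule, the limiting error is just the probability that a label changes sign. The network behaves differently.

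Our contributions are as follows.

- We determine the limiting misclassification rate of the NTK interpolant, up to the constant in the exponent. It is positive for arbitrarily small bounded noise. For Gaussian noise, the exponent has order $\sigma^{-1}\sqrt{\log(1/\sigma)}$, whereas that of a sign change has order $\sigma^{-2}$.
- We determine the order of the uniform error. It diverges even for bounded noise, and for Gaussian noise it is much larger than the largest noise term.
- We show that a vanishing $\ell_2$ penalty changes the exponent, and we find the new exponent up to logarithmic factors.

All three results come from one description of the interpolation weights. The main difficulty is that random inputs are not well separated, and the errors are caused precisely by groups of very close inputs.

## 2 RELATED WORKS

**Kernel Interpolation of Noisy Data.** Rakhlin and Zhai (2019), Buchholz (2022) and Haas et al. (2023) prove $L_2$ inconsistency in fixed dimension, and Karhadkar et al. (2026) extend it to other Sobolev spaces. Mallinar et al. (2022) predict an excess risk proportional to $\sigma^2$, and Barzilai and Shamir (2024) bound how fast the variance can grow with $n$. These works concern second moments. Even a variance bound uniform in $n$ would give only $O(\sigma^2)$ for the misclassification rate, and an $L_2$ lower bound gives nothing when $\sigma$ is small. Peng and Yang (2026) and Hou (2026) study the adversarial risk of interpolants. Closest in spirit, Zhu and Lu (2026) find heavy upper tails for the risk of high-dimensional ridgeless linear regression. We know of no earlier determination of the tail of a kernel interpolant at a test point.

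**Classification by Interpolation.** Nearest-neighbor and simplicial rules (Cover and Hart, 1967; Belkin et al., 2018) have nonnegative weights, so sign-preserving noise cannot hurt them inside a class. For equally spaced inputs on a line, NTK interpolation is close to linear interpolation (Lai et al., 2023). Muthukumar et al. (2021) show in high-dimensional linear models that classification can succeed where regression fails.

**Stability of Interpolation.** For related Sobolev kernels and quasi-uniform inputs, the absolute weights have a bounded sum (Hangelbroek et al., 2010), so small bounded noise is harmless. Our results show that this fails for random inputs. To bound the weights without separation, we test the interpolation equations against a power of the distance to one point. This idea comes from the work of Mayboroda and Maz'ya (2009, 2014) on polyharmonic functions in arbitrary domains. Our bump functions follow Rakhlin and Zhai (2019) and Buchholz (2022).

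## 3 PRELIMINARIES

**Notation.** Throughout, $d\ge3$ is fixed, $D=d-1$, and $\ell=n^{-1/D}$ is the typical spacing of the inputs. Positive constants $c,C$ depend only on $d$ and the law of $\xi_1$, and may change between lines. Function norms refer to the uniform probability measure on $\mathbb S^{d-1}$.

**Neural Network Setup.** Hu et al. (2021) train the first layer of $m^{-1/2}\sum_{r\le m} a_r\max\{0,w_r^\top x\}$. Its NTK is
$$h(x,z)=\frac{t(\pi-\arccos t)}{2\pi}=\frac t4+h_e(x,z),\qquad h_e(x,z)=\frac{t\arcsin t}{2\pi},\qquad t=x^\top z.$$
They relate wide networks trained by GD to
$$\hat f(x)=h(x,X)(H^\infty+\mu I)^{-1}y,\qquad H^\infty=(h(x_i,x_j))_{i,j\le n}.\tag{2}$$
Here $\mu=0$ corresponds to interpolation and $\mu>0$ to $\ell_2$ regularization. We study the infinite-width estimator (2) itself.

Let $\mathcal N$ be the reproducing kernel Hilbert space (RKHS) of $h$. The eigenvalue of $h_e$ on spherical harmonics of even degree $j$ is of order $(1+j)^{-d}$ (Bietti and Mairal, 2019; Hu et al., 2021, Appendix B). Its RKHS norm $\|\cdot\|_e$ is therefore equivalent to the $H^{d/2}(\mathbb S^{d-1})$ norm on even functions.

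**Additive Label Noise.** The test point $x_0$ and the inputs $x_1,\dots,x_n$ are i.i.d. uniform on $\mathbb S^{d-1}$. The $\xi_i$ are i.i.d., independent of the inputs, and of one of two types:

- *Gaussian:* $\xi_i\sim N(0,1)$. In this case set $\nu=1/2$.
- *Bounded:* $\xi_i$ is symmetric, not identically zero, and $|\xi_i|\le1$. In this case set $\nu=1$.

A network without biases is the sum of an even function and a linear one. For classification we therefore let $f^*$ be any even measurable function with values in $\{-1,1\}$. The misclassification rate is
$$\mathcal E_n=\mathbb P\big(f^*(x_0)\hat f(x_0)\le0\big).$$

Our analysis starts from the fact that the NTK is a quadratic polynomial minus a Hilbert space distance.

**Lemma 3.1.** *Let $\varrho(x,z)=(1+t)^2/8-h(x,z)=(1+t^2)/8-h_e(x,z)$. There is a map $\Psi$ from $\mathbb S^{d-1}$ to a Hilbert space such that $\varrho(x,z)=\|\Psi(x)-\Psi(z)\|$. One orthogonal component of $\Psi(x)$ is a fixed positive multiple of $xx^\top$.*

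## 4 INTERPOLATION UNDER ADDITIVE LABEL NOISE

In this section $\mu=0$. The first theorem answers the question of the introduction.

**Theorem 4.1.** *There are $c,C,\sigma_0>0$ such that, for every even measurable $f^*$ with values in $\{-1,1\}$ and every $0<\sigma\le\sigma_0$,*
$$\exp\Big(-\frac{C\log^\nu(1/\sigma)}{\sigma}\Big)\le\liminf_{n\to\infty}\mathcal E_n\le\limsup_{n\to\infty}\mathcal E_n\le\exp\Big(-\frac{c\log^\nu(1/\sigma)}{\sigma}\Big).$$

With bounded noise and $\sigma<1$, every training label has the correct sign, and the classifier is nevertheless inconsistent. This happens even for $f^*\equiv1$, so the errors do not come from a decision boundary. With Gaussian noise, a label changes sign with probability at most $e^{-1/(2\sigma^2)}$, which is negligible compared with $\mathcal E_n$. The upper bound does support the qualitative observation of Hu et al. (2021), since the damage is smaller than any power of $\sigma$.

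The rates have a simple origin. Two very close inputs, lined up roughly toward the test point, receive weights whose difference is of order one. In dimension $d\ge3$, one can place $k$ such pairs side by side so that they hardly interact. This arrangement has probability $e^{-\Theta(k\log k)}$, and the noise on its labels adds up at the test point. Bounded noise needs $k\asymp1/\sigma$ to change the sign. For Gaussian noise, one minimizes $k\log k+1/(k\sigma^2)$. The upper bound shows that no arrangement does better in order.

The same mechanism determines the largest error on the sphere. Let $\hat f_\xi=h(\cdot,X)(H^\infty)^{-1}\xi$ be the interpolant of pure noise.

**Theorem 4.2.** *Let $u_n=\log n/(\log\log n)^\nu$. With probability tending to one, both $\max_x\hat f_\xi(x)$ and $-\min_x\hat f_\xi(x)$ lie in $[cu_n,Cu_n]$. Moreover, for every fixed $f^*\in\mathcal N$, $\|\hat f-f^*-\sigma\hat f_\xi\|_\infty\to0$ in probability.*

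In the regression model of Hu et al. (2021) with Gaussian noise, it follows that $\|\hat f-f^*\|_\infty\asymp\sigma\log n/\sqrt{\log\log n}$. The largest error on the training set is only about $\sigma\sqrt{2\log n}$.

**Remark 4.3** (Noise that decreases with $n$). Take $f^*\equiv1$, which lies in $\mathcal N$, and Gaussian noise. With probability tending to one, the network is correct everywhere if $\sigma\ll\sqrt{\log\log n}/\log n$, and wrong somewhere if $\sigma\gg\sqrt{\log\log n}/\log n$. All labels keep their signs in the much larger range $\sigma\ll1/\sqrt{\log n}$.

## 5 A VANISHING $\ell_2$ PENALTY FOR NOISY LABELS

The minimax-optimal penalty of Hu et al. (2021) is $\mu\asymp n^{(d-1)/(2d-1)}$. Because the errors above come from very close inputs, a far smaller penalty already affects them.

**Theorem 5.1.** *Let $f^*$ be as in Theorem 4.1, let the noise be Gaussian, and let $\mu=\gamma n^{-1/(d-1)}$ with $0\le\gamma\le1$. Put*
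$$T(\gamma)=\frac{\sqrt{\log(1/\sigma)}}{\sigma}+\Big(\frac{\gamma}{\sigma^2}\Big)^{(d-1)/d}.$$
*There are $c,C,\sigma_0>0$, independent of $\gamma$, such that for $0<\sigma\le\sigma_0$,*
$$e^{-C\,T(\gamma\log^2(1/\sigma))}\le\liminf_{n\to\infty}\mathcal E_n\le\limsup_{n\to\infty}\mathcal E_n\le e^{-c\,T(\gamma)}.$$

For fixed $\gamma>0$, the exponent is $\sigma^{-(2-2/d)}$ up to logarithms. This lies strictly between the exponents for interpolation and for sign changes. The penalty starts to matter at $\gamma\approx\sigma^{(d-2)/(d-1)}$. Pairs much closer than $\mu$ lose their effect, so a harmful arrangement needs a larger empty region around the test point.

## 6 CONCLUSION AND DISCUSSION

Correct label signs do not make NTK interpolation a consistent classifier. Its error at small noise is governed by rare clusters of inputs, and we have found its order on the logarithmic scale.

The results have several limits. They concern the infinite-width estimator, although the proofs of Theorems 4.1 and 5.1 also apply to any network whose output at $x_0$ is within $o_{\mathbb P}(1)$ of (2). The constants depend on $d$, so we make no numerical prediction for MNIST. The construction needs two tangent directions and does not cover $d=2$. The exact constants in the exponents, and the logarithmic gap in Theorem 5.1, remain open.

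# Supplementary Materials

## A More notation

Throughout, $\mu=\gamma\ell$ with $0\le\gamma\le1$. We write $\circ$ for the entrywise product and $\succeq$ for the Loewner order. By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix preserves this order.

Call $\{\pm x_i\}$ the *axis* of $x_i$. Given the axes, the signs of the inputs are independent and uniform. Let $\vartheta(x,z)=\arccos|x^\top z|$ and $B(x,r)=\{z:\vartheta(x,z)\le r\}$. This ball has measure $|B(x,r)|\asymp r^D$ for $r\le\pi/2$. Directly from the definition,
$$\varrho=\frac{(1-\cos\vartheta)^2}{8}+\frac{\vartheta\cos\vartheta}{2\pi},\qquad\text{so}\qquad\varrho\asymp\vartheta,\quad \varrho=\frac{\vartheta}{2\pi}+O(\vartheta^3).$$
For a finite set of points with distinct axes, $q_j$ is the $\vartheta$-distance from the $j$-th point to its nearest neighbor in the set.

Let $H_e=(h_e(x_i,x_j))_{i,j\in[n]}$, $Q=(H_e+\mu I)^{-1}$ and $Sy=h_e(\cdot,X)Qy$. For a function $g$, $Sg$ means $S$ applied to $(g(x_i))_{i\in[n]}$. The coordinate functions are $\iota_1,\dots,\iota_d$.

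We next define the ordinary kriging weights at a point $x=x_0$ whose axis differs from those of the data. For $i,j\in\{0,\dots,n\}$, and for vectors $v$ with zero sum, put
$$\varrho_{ij}=\varrho(x_i,x_j)+\mu\mathbb I\{i\ne j\},\qquad \mathcal J(v)=-\sum_{i,j} v_iv_j\varrho_{ij}=-\sum_{i,j} v_iv_j\varrho(x_i,x_j)+\mu\|v\|_2^2 .$$
Let $L=L(x)$ minimize $\mathcal J$ over zero-sum vectors with $L_0=-1$. It is unique by Lemma C.1 and depends only on the axes. Set
$$\Gamma=\mathcal J(L),\qquad N(x)=\sum_{i\ge1}L_i\xi_i,\qquad V(x)=\sum_{i\ge1}L_i^2 .$$
Putting all weight on one input shows that $\Gamma\le2\min_{i\ge1}\varrho_{0i}$. With $U_i=\sum_{j\ge0}L_j\varrho_{ij}$, the optimality conditions give
$$U_1=\dots=U_n=U_0-\Gamma.\tag{3}$$
Finally, let $K=(\varrho_{0i}+\varrho_{0j}-\varrho_{ij})_{i,j\in[n]}$ and $\|g\|_K^2=g^\top K^{-1}g$. Note that $v^\top Kv=\mathcal J(-\sum_i v_i,v_1,\dots,v_n)$.

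## B Proof of Lemma 3.1

Let $w_j=4^{-j}\binom{2j}j$. The series
$$\arcsin t=\sum_{j\ge0}\frac{w_jt^{2j+1}}{2j+1},\qquad\arcsin^2t=\sum_{j\ge1}\frac{t^{2j}}{2j^2w_j}$$
converge absolutely on $[-1,1]$. Write
$$(2\pi\varrho)^2=\Big(\frac\pi4(1+t^2)-t\arcsin t\Big)^2=\frac{\pi^2}{16}-\sum_{j\ge1}b_jt^{2j}.$$
Then $b_1=\pi/2-\pi^2/8>0$ and $b_2=7\pi/12-1-\pi^2/16>0$. For $j\ge2$ and $u=1/(2j)$,
$$2j^2w_jb_{j+1}=\pi w_j^2A_j-1,\qquad A_j=\frac j2\Big(\frac1{1+u}+\frac1{(1-u)^2}\Big).$$
The bracket is a power series $2+u+4u^2+\cdots$ with nonnegative coefficients. Hence
$$A_j\ge j+\frac14+\frac1{2j}>\frac{(2j+1)^2}{4j+3}.$$
The sequence $w_j^2(2j+1)^2/(4j+3)$ tends to $1/\pi$. It is decreasing, since consecutive terms have ratio $1-1/((2j+2)^2(4j+7))$ (Gurland, 1956). Thus $\pi w_j^2A_j>1$, and every $b_j$ is positive.

Since $\varrho=0$ at $t=1$,
$$(2\pi\varrho)^2=\sum_{j\ge1}b_j(1-t^{2j})=\sum_{j\ge1}\frac{b_j}2\,\|x^{\otimes2j}-z^{\otimes2j}\|^2 .$$
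Take $\Psi(x)=(2\pi)^{-1}\big(\sqrt{b_j/2}\,x^{\otimes 2j}\big)_{j\ge1}$. ∎

## C Proofs of main theorems in Section 4

We use five lemmas, which are proved in Appendix E. The first two are deterministic. The third reduces $\hat f$ to $N$. The last two show that having $k$ large weights costs probability $e^{-\Theta(k\log k)}$.

**Lemma C.1.** *For $r\le\pi/4$ there is an even function $\psi_{z,r}$, equal to $1$ on $B(z,r/2)$ and to $0$ outside $B(z,r)$, with $\|\psi_{z,r}\|_e^2\le C/r$. For points $z_j$ with distinct axes,*
$$\sum_{i,j} v_iv_jh_e(z_i,z_j)\ge c\sum_j q_jv_j^2.$$
*If $\sum_j v_j=0$, then $-\sum_{i,j} v_iv_j\varrho(z_i,z_j)\ge(1-\pi/4)\sum_{i,j} v_iv_jh_e(z_i,z_j)$.*

**Lemma C.2.** *Let $x_0,\dots,x_n$ have distinct axes. With sums over $[n]$:*

(a) *$L_i^2\le2\Gamma/\varrho_{0i}\le4$;*

(b) *$\sum_i\varrho_{0i}q_iL_i^2\le C\Gamma^2$ and $\mu V\le\Gamma$;*

(c) *$|\sum_iL_ig_ig_i'|\le\sqrt2\,\Gamma\|g\|_K\|g'\|_K$ for all $g,g'\in\mathbb R^n$.*

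**Lemma C.3.** *Let $f^*$ be even, measurable and bounded, and fix $\sigma$.*

(a) *$\hat f=Sy+\sum_{l\le d}\hat b_l(\iota_l-S\iota_l)$, where $\|\hat b\|_2=O_{\mathbb P}(n^{-1/5})$.*

(b) *$\hat f(x_0)=f^*(x_0)+\sigma N(x_0)+o_{\mathbb P}(1)$.*

(c) *Let $\mu=0$. Suppose only that, given the axes, the $\xi_i$ are independent and centered with variance at most one. Then $\|S\xi\|_e=O_{\mathbb P}(n)$ and $\sup_x|N(x)-S\xi(x)|=o_{\mathbb P}(1)$.*

**Lemma C.4.** *Fix $x$. There is $k_0=k_0(d)$ such that the following holds for all $n$ and all $k\ge k_0$. With probability at least $1-e^{-ck\log k}$, there is a set $\mathcal B\subset[n]$, depending only on the axes, with $|\mathcal B|\le k$ and $\sum_{i\in[n]\setminus\mathcal B}L_i^2\le k^{4/5}$. On this event $V(x)\le5k$.*

**Lemma C.5.** *There are $A,k_0,n_0$, depending only on $d$, with the following property. Let $n\ge n_0$, $k_0\le k\le\log n$ and $R=A^4\ell(1+2\pi\gamma k\log^2k)$. For each $x$ there are $2k$ disjoint subsets of $B(x,R)$ such that the event*
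$$F_x=\{\text{each subset contains exactly one input, and }B(x,R)\text{ contains no others}\}$$
*has probability at least $\exp(-Ck\log k-C(\gamma k\log^2k)^D)$. On $F_x$, the set $\mathcal C_x$ of these $2k$ inputs satisfies $\sum_{i\in\mathcal C_x}|L_i(x)|\ge k/4$.*

### C.1 Proof of Theorem 4.1

Given $x_0$, the variable $N(x_0)$ is symmetric, and by rotation invariance its law does not depend on $x_0$. By Lemma C.3(b), for any fixed $x$,
$$\mathbb P\big(N(x)\ge2/\sigma\big)-o(1)\le\mathcal E_n\le\mathbb P\big(|N(x)|\ge1/(2\sigma)\big)+o(1).\tag{4}$$
It remains to estimate the tail of $N(x)$ at a large level $u$.

**Upper bound.** For Gaussian noise, Lemma C.4 gives
$$\mathbb P(|N(x)|\ge u)\le e^{-ck\log k}+2e^{-u^2/(10k)},$$
and we take $k=\lceil u/\sqrt{\log u}\rceil$.

For bounded noise take $k=\lfloor u/4\rfloor$. By Lemma C.2(a), the indices in $\mathcal B$ contribute at most $2k\le u/2$. By Hoeffding's inequality, the others contribute at least $u/2$ in absolute value with probability at most $2\exp(-u^2/(8k^{4/5}))$.

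In both cases, for all $n$ and all large $u$,
$$\mathbb P(|N(x)|\ge u)\le\exp(-cu\log^\nu u).\tag{5}$$
The bounded case used only that, given the axes, the $\xi_i$ are independent, centered and bounded by one. The argument applies for every $\gamma\in[0,1]$.

**Lower bound.** Use Lemma C.5 with $\gamma=0$. Put $t_k=c_0\log^{1-\nu}k$, where $c_0>0$ satisfies $\mathbb P(\xi_1\ge c_0)>0$. On $F_x$, let $G_x$ be the event that $\operatorname{sign}(L_i)\xi_i\ge t_k$ for all $i\in\mathcal C_x$, with $\operatorname{sign}(0)=1$. Its conditional probability is $\mathbb P(\xi_1\ge t_k)^{2k}\ge e^{-Ck\log k}$.

On $G_x$, the indices in $\mathcal C_x$ contribute at least $kt_k/4$ to $N(x)$. The remaining sum is conditionally independent of $G_x$ and symmetric. Hence
$$\mathbb P(N(x)\ge kt_k/4)\ge e^{-Ck\log k}.$$
Choose the least $k$ with $kt_k/4\ge u$. Then $k\log k\asymp u\log^\nu u$, and (4) completes the proof. ∎

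### C.2 Proof of Theorem 4.2

**Upper bound.** Take a fixed $n^{-3}$-net of the sphere with at most $Cn^{3D}$ points. By (5) and a union bound, $|N|\le Cu_n$ on the net with probability tending to one. Every $g$ in the RKHS of $h_e$ satisfies $|g(x)-g(z)|\le C\|g\|_e\vartheta(x,z)^{1/2}$. Lemma C.3(c) therefore gives $\|S\xi\|_\infty\le Cu_n$ with probability tending to one.

The same argument applies to the labels $\iota_l(x_i)$, which are independent, centered and bounded given the axes. Thus $\|S\iota_l\|_\infty=O_{\mathbb P}(\log n)$. By Lemma C.3(a) and (c),
$$\|\hat f_\xi-S\xi\|_\infty=o_{\mathbb P}(1),\qquad\sup_x|\hat f_\xi(x)-N(x)|=o_{\mathbb P}(1).\tag{6}$$
This proves the upper bound.

**Lower bound.** Take $k=\lfloor c_1\log n/\log\log n\rfloor$. Choose $c_1$ so small that $\mathbb P(F_x)$ and $p_k:=\mathbb P(\xi_1\ge t_k)^{2k}$ are both at least $n^{-1/4}$.

Fix at least $cn$ centers $x$ whose balls $B(x,R)$ are disjoint, where $R=A^4\ell$. Let $p=|B(x,R)|=O(1/n)$, and write $(n)_j$ for the falling factorial. For distinct centers,
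$$\frac{\mathbb P(F_x\cap F_{x'})}{\mathbb P(F_x)\mathbb P(F_{x'})}=\frac{(n)_{4k}}{(n)_{2k}^2}\cdot\frac{(1-2p)^{n-4k}}{(1-p)^{2n-4k}}\le(1-p)^{-4k}\to1 .$$
By Chebyshev's inequality, the number $M$ of centers at which $F_x$ occurs is at least $\sqrt n$ with probability tending to one. There are $O(n)$ centers. Lemma C.4 with $\lceil\log n\rceil$ in place of $k$ shows that, with probability tending to one, $V\le C\log n$ at all of them.

Condition on inputs with these two properties. The $M$ events $G_x$ are independent, so at least $Mp_k/2$ of them occur with probability tending to one. At each center, the sum over $i\notin\mathcal C_x$ is independent of $G_x$. It is below $-kt_k/8$ with probability at most $C\log n/(kt_k)^2=o(1)$. By Markov's inequality, only $o_{\mathbb P}(Mp_k)$ centers have both $G_x$ and such a sum.

Some center therefore has $N(x)\ge kt_k/8\ge cu_n$. Now (6) bounds the maximum of $\hat f_\xi$ from below, and symmetry handles the minimum.

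**The signal.** The function $g=f^*-\hat f+\sigma\hat f_\xi$ vanishes at the inputs and has $\|g\|_{\mathcal N}\le\|f^*\|_{\mathcal N}$. Hence $|g(x)|\le C\|f^*\|_{\mathcal N}\min_i\|x-x_i\|_2^{1/2}$, which tends to zero uniformly in probability. ∎

## D Proof of the main theorem in Section 5

Inequalities (4) and (5) hold for all $\gamma\in[0,1]$. Let $u\asymp1/\sigma$ be large.

**Upper bound.** For $r\ge1$, the ball $B(x,r\ell)$ contains an input with probability at least $1-e^{-cr^D}$. In that case $\Gamma\le Cr\ell$, and Lemma C.2(b) gives $V\le Cr/\gamma$. Thus
$$\mathbb P(|N(x)|\ge u)\le e^{-cr^D}+2e^{-c\gamma u^2/r}.$$
If $(\gamma u^2)^{D/d}\ge u\sqrt{\log u}$, take $r=(\gamma u^2)^{1/d}$. Otherwise use (5).

**Lower bound.** On $F_x$, the Cauchy–Schwarz inequality gives $V\ge k/32$. Since $N(x)$ is conditionally Gaussian with variance $V$,
$$\mathbb P(N(x)\ge u)\ge\exp\Big(-C\big[k\log k+(\gamma k\log^2k)^D+u^2/k\big]\Big).$$
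Let $T'=u\sqrt{\log u}+(\gamma u^2\log^2u)^{D/d}$ and $k=\lceil u^2/T'\rceil$. For large $u$ we have $k_0\le k\le 2u^2/T'\le u$, uniformly in $\gamma$. Each of the three terms in the bracket is then at most $CT'$. Apply (4). ∎

## E Proofs of lemmas in the Appendix

### E.1 Proof of Lemma C.1

Let $\psi_{z,r}(x)=\chi\big((1-(x^\top z)^2)/\sin^2r\big)$, where $\chi$ is smooth, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. With $\Lambda=I-\Delta$ on the sphere,
$$\|\psi_{z,r}\|_2^2\le Cr^D,\qquad\|\Lambda^d\psi_{z,r}\|_2^2\le Cr^{D-4d}.$$
Expanding an even function $g$ in spherical harmonics gives
$$\|g\|_e^2\asymp\int_0^\infty\inf_{g=g_0+g_1}\big(\|g_0\|_2^2+s^{4d}\|\Lambda^dg_1\|_2^2\big)\frac{ds}{s^{d+1}}.$$
Let $g=\sum_j\beta_j\psi_{z_j,r_j}$, with supports that do not overlap. Put the terms with $r_j\le s$ into $g_0$ and the others into $g_1$. Since $\Lambda^d$ is a local operator,
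$$\|g\|_e^2\le C\sum_j\beta_j^2r_j^D\int_0^\infty\min\{1,(s/r_j)^{4d}\}\frac{ds}{s^{d+1}}\le C\sum_j\frac{\beta_j^2}{r_j}.$$
This gives the first claim. For the second, take $r_j=q_j/2$ and $\beta_j=q_jv_j$, and use
$$\sum_j q_jv_j^2=\sum_j v_jg(z_j)\le\|g\|_e\Big(\sum_{i,j} v_iv_jh_e(z_i,z_j)\Big)^{1/2}.$$
Finally, $h_e-t^2/(2\pi)$ has nonnegative power series coefficients. Hence $t^2/8\preceq(\pi/4)h_e$ as kernels, which gives the last claim. ∎

### E.2 Proof of Lemma C.2

We have $\varrho_{ij}^2=\varrho(x_i,x_j)^2+2\mu\varrho(x_i,x_j)+\mu^2\mathbb I\{i\ne j\}$. By Lemmas 3.1 and C.1, each term is negative semidefinite on zero-sum vectors. A symmetric matrix with this property and zero diagonal is a matrix of squared Euclidean distances (Schoenberg, 1938). So $\varrho_{ij}=\|z_i-z_j\|$ for some vectors $z_i$.

Fix $o\in\{0,\dots,n\}$ and translate so that $z_o=0$. Put $a_i=\varrho_{oi}$ and $K^o_{ij}=a_i+a_j-\varrho_{ij}$. Row $o$ of $K^o$ vanishes, and $K^o\succeq0$ because $\mathcal J\ge0$. Squaring $\varrho_{ij}=a_i+a_j-K^o_{ij}$ gives
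$$(a_i+a_j)K^o_{ij}=a_ia_j+\langle z_i,z_j\rangle+\tfrac12(K^o_{ij})^2 .\tag{7}$$
All three matrices on the right are positive semidefinite.

For a zero-sum vector $v$, put $W_i=\sum_jv_j\varrho_{ij}$, so that $(K^ov)_i=W_o-W_i$. Evaluating (7) at $v$ yields
$$2\sum_iv_ia_i(W_o-W_i)=W_o^2+\Big\|\sum_iv_iz_i\Big\|^2+\tfrac12v^\top(K^o\circ K^o)v .\tag{8}$$

**(a)** Take $o\ge1$ and evaluate (7) at the vector $(L_j/a_j)_{j\ne o}$. By (3), the left side is
$$2\sum_{j\ne o}\frac{L_j}{a_j}(U_o-U_j)=\frac{2\Gamma}{\varrho_{0o}}.$$
The first term on the right is $(\sum_{j\ne o}L_j)^2=L_o^2$, and the other two are nonnegative.

**(c)** Take $o=0$ and $v=L$ in (8). Its left side is $2\Gamma U_0$, so
$$\sum_{i,j\ge1}L_iL_jK_{ij}^2\le2(2\Gamma U_0-U_0^2)\le2\Gamma^2.\tag{9}$$
Now apply the Schur product theorem to $gg^\top\preceq\|g\|_K^2K$ and $g'g'^\top\preceq\|g'\|_K^2K$.

**(b)** Keep $o=0$. The Cauchy matrix $(1/(a_i+a_j))_{i,j\ge1}$ is positive semidefinite. Multiplying (7) by it entrywise shows that $K\succeq M\succeq0$, where $M_{ij}=a_ia_j/(a_i+a_j)$. Lemma C.1 gives $K\succeq c\operatorname{diag}(q_i)$. Therefore
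$$K\circ K\succeq M\circ K\succeq\tfrac c2\operatorname{diag}(a_iq_i),$$
and (9) proves the first claim. The second follows from $\mathcal J(L)\ge\mu\|L\|_2^2$. ∎

### E.3 Proof of Lemma C.3

**Step 1: stability of $S$.** We show that every $g\in L_2$ satisfies
$$\mathbb E\|g-Sg\|_1\le C\min\big\{\|g\|_2,\ \sqrt{\ell/n}\,\|g\|_e\big\},\tag{10}$$
where $\|g\|_e=\infty$ outside the RKHS of $h_e$.

Let $G$ be $\mu I$ plus the Gram matrix of $h_e$ on $x_0,\dots,x_n$. Put $\mathbf g=(g(x_j))_{j\ge0}$ and $v=G^{-1}\mathbf g$. The leave-one-out residual at $x_j$ is $r_j=v_j/(G^{-1})_{jj}$. In particular $r_0=(g-Sg)(x_0)$.

The number $1/(G^{-1})_{jj}$ is the minimum of $w^\top Gw$ subject to $w_j=1$. Putting weight $-1$ on the nearest neighbor bounds it by $C(q_j+\mu)$. Lemma C.1 gives $G\succeq c\operatorname{diag}(q_j+\mu)$. Hence
$$\sum_j\frac{r_j^2}{q_j+\mu}\le C\,\mathbf g^\top G^{-1}\mathbf g\le C\min\Big\{\sum_j\frac{g(x_j)^2}{q_j},\ \|g\|_e^2\Big\}.\tag{11}$$
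We have $\mathbb P(q_j\le r\mid x_j)\le C(r/\ell)^D$ and $D\ge2$, so $\mathbb E[1/q_j\mid x_j]\le C/\ell$. Also $\mathbb Eq_0\le C\ell$. Exchangeability and the Cauchy–Schwarz inequality now give (10).

**Step 2: the linear part.** Let $X$ have rows $x_i^\top$. Since $H^\infty=H_e+XX^\top/4$, the formula in (a) holds with
$$\hat b=(4I+X^\top QX)^{-1}X^\top Qy.$$
By Lemma C.1, $\|Q\|\le C/\min_jq_j=O_{\mathbb P}(\ell^{-2})$ and $y^\top Qy\le C\sum_j y_j^2/q_j=O_{\mathbb P}(n/\ell)$. Neither $Q$ nor $y$ depends on the signs of the inputs. The average of $\|X^\top Qy\|_2^2$ over these signs is therefore $\|Qy\|_2^2=O_{\mathbb P}(n/\ell^3)$.

Truncate the harmonic expansion of $h_e$ at degree $j_0=(n/\log n)^{1/D}$. The truncated kernel has rank at most $J=\lceil Cn/\log n\rceil$. The Gram matrix of the remainder has trace at most $Cn/j_0$. So all but the $2J$ largest eigenvalues of $H_e$ are at most $Cn/(j_0J)\le C\ell\log^2n$.

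Let $\Pi$ project onto the top $2J$ eigenvectors. Then $Q\succeq c(I-\Pi)/(\ell\log^2n)$. Averaging over signs gives $\mathbb E\|\Pi X\|_F^2=2J=o(n)$, while $X^\top X/n\to I/d$. Hence, with probability tending to one,
$$X^\top QX\succeq\frac{cn}{\ell\log^2n}\,I.$$
It follows that $\|\hat b\|_2=O_{\mathbb P}((n\ell)^{-1/2}\log^2n)$. Since $n\ell\ge\sqrt n$, this proves (a).

**Step 3: the quadratic part.** Fix $i\in[n]$. Because $\mathcal J$ is positive definite on zero-sum vectors, there are a zero-sum $v\in\mathbb R^n$ and a number $b$ with
$$b-\sum_jv_j\varrho_{lj}=\mathbb I\{l=i\}\qquad\text{for all }l\in[n].$$
Multiplying by $L_l$, summing over $l$ and using (3) gives $L_i(x)=b-\sum_jv_j\varrho(x,x_j)$.

Apply (8) with $o=i$ and $v_0=0$. Here $W_o=b-1$ and the left side is $-2W_o$. Thus $b^2+\|\sum_j v_jz_j\|^2\le1$. Moreover, by Lemma 3.1,
$$\Big\|\sum_j v_jz_j\Big\|^2=-\frac12\sum_{j,l} v_jv_l\varrho_{jl}^2\ge\Big\|\sum_j v_j\Psi(x_j)\Big\|^2\ge c\Big\|\sum_j v_jx_jx_j^\top\Big\|_F^2 .$$
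So the quadratic form $p_i(x)=b\|x\|_2^2-\frac18\sum_jv_j(x^\top x_j)^2$ has coefficients bounded by $C$.

By the definition of $\varrho$, we have $L_i=h_e(\cdot,X)v+p_i$, and $Q^{-1}v+p_i(X)$ is the $i$-th unit vector. Summing against $\xi_i$ gives
$$N-S\xi=p-Sp,\qquad p=\sum_i\xi_ip_i.\tag{12}$$
The $p_i$ depend only on the axes. In a fixed basis of quadratic forms, the coefficients of $p$ are therefore $O_{\mathbb P}(\sqrt n)$.

**Step 4: proof of (b).** Applying (10) to the basis forms, (12) gives $(N-S\xi)(x_0)=O_{\mathbb P}(\sqrt\ell)$. By (10) and (a), $(\hat f-Sy)(x_0)=o_{\mathbb P}(1)$. Finally, even polynomials are dense among even functions in $L_2$, so (10) gives $\mathbb E\|f^*-Sf^*\|_1\to0$.

**Step 5: proof of (c).** As in Step 2, $\|S\xi\|_e^2=\xi^\top Q\xi=O_{\mathbb P}(n/\ell)$. By (12), it remains to show that $\|g-Sg\|_e=O_{\mathbb P}(\sqrt{\ell/n})$ for each fixed quadratic form $g$, since this norm controls the supremum.

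Write $S_n$ for interpolation on the first $n$ inputs. Put $\varepsilon_n^2=\mathbb E\|g-S_ng\|_e^2$ and $n'=\lfloor n/2\rfloor$. The map $S_n$ is an orthogonal projection, and $g$ is a finite sum of eigenfunctions of $h_e$. Hence
$$\|g-S_ng\|_e^2=\langle g,g-S_ng\rangle_e\le C\|g-S_ng\|_1.$$
At every index outside $[n']$, the functions $g$ and $g-S_{n'}g$ have the same leave-one-out residual. Applying (11) to the latter gives $\mathbb E[r_0^2/q_0]\le C\varepsilon_{n'}^2/n$, and therefore $\varepsilon_n^2\le C\sqrt{\ell/n}\,\varepsilon_{n'}$.

The ratios $\zeta_n=\varepsilon_nn^{(1+1/D)/2}$ thus satisfy $\zeta_n^2\le C\zeta_{n'}$. By induction they are bounded. ∎

### E.4 Proof of Lemma C.4

Put $\alpha(z)=\vartheta(x,z)/\ell$ and $\alpha_i=\alpha(x_i)$. Let $r_0=k^{3/(4D)}$ and $\kappa=k^{1/(2D)}$, so that $\kappa\le r_0^2/2$ for large $k$. Consider the events
$$E_1=\Big\{\min_i\alpha_i\le(k\log k)^{1/D}\Big\},$$
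$$E_2=\big\{\#\{i:\alpha_i\le r\}\le k^{1/3}r^D\ \text{ for all }r=2^jr_0,\ j\ge0\big\}.$$
The first fails with probability at most $e^{-ck\log k}$. The counts in the second are binomial with means at most $Cr^D$, so it fails with probability at most $\sum_re^{-k^{1/3}r^D}\le2e^{-k^{13/12}}$. On $E_1$ we have $\Gamma\le C\ell(k\log k)^{1/D}$.

Call $i$ *crowded* if $\alpha_i\le r_0$, or if $\vartheta(x_i,x_l)\le\kappa\ell/\alpha_i$ for some $l\in[n]\setminus\{i\}$.

**Uncrowded inputs.** These satisfy $\varrho_{0i}q_i\ge c\kappa\ell^2$. On $E_1$, Lemma C.2(b) and $D\ge2$ give
$$\sum_{i\text{ uncrowded}}L_i^2\le C(k\log k)^{2/D}/\kappa\le Ck^{3/4}\log k.\tag{13}$$

**Counting crowded inputs.** For $j\ge0$, let $M_j$ be the number of crowded $i$ with $\alpha_i\le4^jk^2$. Fix $j$ and reveal the inputs in order. Let $Z_i$ consist of $B(x,r_0\ell)$ together with all $z$ such that
$$r_0<\alpha(z)\le4^jk^2\quad\text{and}\quad\vartheta(z,x_l)\le\kappa\ell/\alpha(z)\ \text{ for some }1\le l<i.$$
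For such $z$ and $l$ we have $\alpha(z)/2\le\alpha_l\le2\alpha(z)$, so $z\in B(x_l,2\kappa\ell/\alpha_l)$. Group the $x_l$ into dyadic shells around $x$. On $E_2$, each shell contributes at most $Ck^{1/3}r^D(\kappa/r)^D=Ck^{5/6}$ to $n|Z_i|$. Hence, on $E_2$,
$$n|Z_i|\le m_j:=Ck^{5/6}(j+\log k)\qquad\text{for all }i.$$

Given the earlier inputs, the event $\{x_i\in Z_i,\ n|Z_i|\le m_j\}$ has probability at most $m_j/n$. So at least $M$ of these events occur with probability at most $\binom nM(m_j/n)^M\le(em_j/M)^M$. For $M=\lceil2^{j-1}k\rceil$, this is at most $e^{-c2^jk\log k}$.

The same bound holds when the inputs are revealed in reverse order. On $E_2$, every index counted by $M_j$ is detected in one of the two orders. Summing over $j$, we find that with probability at least $1-e^{-ck\log k}$, the events $E_1,E_2$ hold and $M_j\le2^jk$ for all $j$.

**Conclusion.** Let $\mathcal B$ be the set of crowded $i$ with $\alpha_i\le k^2$, so that $|\mathcal B|\le k$. By Lemma C.2(a), the squared weights of the other crowded inputs sum to at most
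$$\sum_{j\ge1}2^jk\cdot\frac{C(k\log k)^{1/D}}{4^jk^2}\le C.$$
Together with (13), this gives the bound $k^{4/5}$ for large $k$. Lemma C.2(a) then gives $V\le4k+k^{4/5}\le5k$. ∎

### E.5 Proof of Lemma C.5

Until $A$ is fixed, the constants in this proof do not depend on it. Put
$$\delta=2\pi\mu+\frac{\ell}{k\log^2k},\qquad w=A\delta\log k,\qquad s=kw,$$
so that $R=A^4k\delta\log^2k$. Since $k\le\log n$, for large $n$ we have $R\le\pi/4$ and $s^3\le\delta/k^2$.

**The arrangement.** Use normal coordinates at $x$, identifying antipodal points. Choose orthonormal tangent vectors $e_1,e_2$, which is possible since $d\ge3$. The $2k$ subsets are the coordinate balls of radius $\delta/k^2$ around
$$se_1+jwe_2\qquad\text{and}\qquad(s+\delta)e_1+jwe_2,\qquad j\in[k].$$
For large $A$ they lie in $B(x,R/2)$. On $F_x$, let $j^+$ and $j^-$ be the indices of the inputs in these two balls. Define
$$\phi_j(l)=\frac{\varrho_{j^-l}-\varrho_{j^+l}}{\varrho_{j^+j^-}},\qquad\Phi=\sum_{j\le k}\phi_j .$$
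Then $\phi_j(j^\pm)=\pm1$, and $|\phi_j|\le1$ by the triangle inequality. By (3),
$$\sum_{l\ge1}L_l\Phi(l)=\Phi(0).\tag{14}$$

**Terms inside the cluster.** On $\mathcal C_x\cup\{0\}$, the distance $\varrho$ equals $1/(2\pi)$ times the coordinate distance, up to an error $O(s^3)$. Since $\mu\le\delta/(2\pi)$, the number $\varrho_{j^+j^-}$ lies between $\delta/(2\pi)$ and $\delta/\pi$, up to a factor $1+O(k^{-2})$. We use the Euclidean identity
$$|z-z_-|-|z-z_+|=\frac{\langle z_+-z_-,\,2z-z_+-z_-\rangle}{|z-z_+|+|z-z_-|},$$
with $z_\pm$ the coordinates of the inputs $j^\pm$.

At $z=0$ we have $jw\le s$, which gives $\phi_j(0)\ge1/(2\sqrt2)-C/k\ge1/3$. If $l$ belongs to a pair $j'\ne j$, the numerator is $O(\delta^2+\delta w|j-j'|/k^2)$ and the denominator is at least $w|j-j'|$. Thus
$$|\phi_j(l)|\le C\Big(\frac{\delta}{w|j-j'|}+\frac1{k^2}\Big).$$
Summing over pairs, we obtain
$$\Phi(0)\ge k/3,\qquad|\Phi(j^\pm)\mp1|\le C(1/A+1/k).\tag{15}$$

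**Terms outside the cluster.** Let $g\in\mathbb R^n$ be the indicator of $[n]\setminus\mathcal C_x$. On $F_x$ we have $g_l=1-\psi_{x,R}(x_l)$. For $v\in\mathbb R^n$ and $v_0=-\sum_{l\ge1} v_l$, Lemma C.1 gives
$$|v^\top g|=\Big|\sum_{l\ge0}v_l\psi_{x,R}(x_l)\Big|\le CR^{-1/2}(v^\top Kv)^{1/2}.$$
Hence $\|g\|_K^2\le C/R$.

Next let $g'_l=\Phi(l)-\Phi(0)$. Then $g'=Kv$, where $v$ has entries $\pm1/\varrho_{j^+j^-}$ at $j^\pm$ and is zero elsewhere. By (15),
$$\|g'\|_K^2=v^\top Kv=\sum_j\frac{\Phi(j^+)-\Phi(j^-)}{\varrho_{j^+j^-}}\le\frac{Ck}{\delta}.$$
Apply Lemma C.2(c) to $(g,g')$ and to $(g,g)$. Since $\Gamma\le Cs$ and $|\Phi(0)|\le k$,
$$\Big|\sum_{l\in[n]\setminus\mathcal C_x}L_l\Phi(l)\Big|\le Cs\sqrt{\frac{k}{\delta R}}+\frac{Cks}{R}\le\frac{Ck}{A}.$$

**Conclusion.** Combining this bound with (14), (15) and $|L_l|\le2$ gives
$$\sum_j(L_{j^+}-L_{j^-})\ge\frac k3-Ck\Big(\frac1A+\frac1k\Big)\ge\frac k4,$$
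once $A$ and $k_0$ are fixed large enough.

Each subset has measure at least $c(\delta/k^2)^D\ge ck^{-4D}/n$. Therefore
$$\mathbb P(F_x)\ge(n)_{2k}\Big(\frac{ck^{-4D}}n\Big)^{2k}(1-CR^D)^n\ge\exp\big(-Ck\log k-C(\gamma k\log^2k)^D\big).$$
This completes the proof. ∎
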